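# A short proof of the residual bounds for the block GPBi-CG method

Claude

*Autonomous unpublished manuscript*

**Abstract**
Taherian and Toutounian bounded the residual of the block GPBi-CG method in terms of an arbitrary matrix-valued residual polynomial, and deduced an estimate for positive real matrices. We prove both bounds, with the same factors, from one elementary lemma. As in their work, the arithmetic is exact, no breakdown has occurred, and certain matrices of residuals have full column rank. The proofs of the bounds use no tridiagonal matrix, no biorthogonality and no convergence theorem for block GMRES. We also show that the method terminates if these assumptions hold for as long as the residual is nonzero. An example shows that positive realness alone does not ensure convergence.

**Keywords** Multiple right-hand sides · Block BiCG · Block GPBi-CG · Residual bounds · Oblique projection

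**Mathematics Subject Classification (2010)** 65F10

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be nonsingular and let $B\in\mathbb R^{n\times s}$. This note concerns the iterative solution of

$$AX=B. \tag{1.1}$$

Block methods with short recurrences for (1.1) include the block BiCG (Bl-BiCG) method of O'Leary [6] and block BiCGSTAB [4]. Taherian and Toutounian [8] extended the GPBi-CG method of Zhang [10] to a block method, Bl-GPBiCG. Their main result [8, Theorem 1] bounds its residual in terms of any matrix-valued residual polynomial, in particular that of block GMRES. Together with a similar bound for Bl-BiCG [8, Theorem 2], it leads to an estimate for positive real $A$ [8, Theorem 4].

The only proof of these results known to us is the one in [8]. It adapts the analysis of BiCG by Tong and Ye [9], which is the closest earlier work; Carson and Demmel [1] obtained a bound of the same kind for $s$-step BiCG. In [8], the recurrences are assembled into a block tridiagonal matrix. One lemma relates polynomials in $A$ to polynomials in that matrix. A second expresses the residual through its inverse, and a triangular factorization then removes the inverse. The positive real case also uses a convergence theorem for block GMRES.

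We reach the same residual identity without these steps. The matrix that appears in the bound annihilates, by its definition, $ks$ independent vectors in a Krylov subspace of dimension at most $ks$. It therefore annihilates that subspace, and the bound follows. Comparing residuals through an oblique projection is a classical idea; see Eiermann and Ernst [2]. The contraction estimate that we use for positive real matrices is also classical [3, 5], and we include its proof. Our contribution is the direct verification of the identity. Unlike [1, 9], we do not treat rounding errors.

Sections 2 and 3 define the residuals of the two methods. Section 4 contains the proofs. Section 5 gives an example that limits what can be said about convergence, and Section 6 concludes.

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and use $\|MZ\|_F\le\|M\|_2\|Z\|_F$. Our bounds are stated with the spectral norms of the factors. Since $\|M\|_2\le\|M\|_F$, they imply the bounds as stated in [8]. If $Y$ has full column rank, then $Y^+=(Y^TY)^{-1}Y^T$, so that $Y^+Y=I$.

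## 2 Matrix-valued polynomials and block BiCG residuals

Let $\mathbb P_{k,s}$ be the set of polynomials $\mathcal P(t)=I_s+\sum_{i=1}^k t^i\Omega_i$ with $\Omega_i\in\mathbb R^{s\times s}$. For $Y\in\mathbb R^{n\times s}$ we write, as in [4, 8],

$$\mathcal P(A)\circ Y=Y+\sum_{i=1}^kA^iY\Omega_i .$$

As $\mathcal P$ ranges over $\mathbb P_{k,s}$, these matrices form the set

$$\mathcal S_k(Y)=\bigl\{\,Y+[AY,\dots,A^kY]\,\Omega\;:\;\Omega\in\mathbb R^{ks\times s}\bigr\}. \tag{2.1}$$

The $k$th block GMRES residual, for the initial residual $Y$, is the element of $\mathcal S_k(Y)$ of least Frobenius norm [7].

Bl-BiCG starts from $P_0=R_0=B-AX_0$ and a chosen matrix $\tilde P_0=\tilde R_0\in\mathbb R^{n\times s}$. It computes

$$R_{j+1}=R_j-AP_j\alpha_j,\qquad P_{j+1}=R_{j+1}+P_j\beta_j, \tag{2.2}$$

where

$$\alpha_j=(\tilde P_j^TAP_j)^{-1}\tilde R_j^TR_j,\qquad \beta_j=(\tilde R_j^TR_j)^{-1}\tilde R_{j+1}^TR_{j+1}.$$

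The formulas for $\tilde R_j,\tilde P_j$ are obtained by replacing $A$ with $A^T$ and exchanging the symbols with and without tildes. A *breakdown* occurs when a matrix to be inverted is singular.

By induction on (2.2), both $R_j$ and $P_j$ have the form $\sum_{i=0}^jA^iR_0\Theta_i$, with $\Theta_0=I_s$ in the case of $R_j$. Hence

$$R_0,\dots,R_k\in\mathcal S_k(R_0). \tag{2.3}$$

## 3 The block GPBi-CG residuals

The $k$th residual of Bl-GPBiCG is defined by [8, (3.5)–(3.6)]

$$R_k^{GP}=h_k(A)R_k,$$

where the scalar polynomials $h_j$ are given by $h_0=1$, $g_{-1}=0$ and

$$g_j(t)=\zeta_jh_j(t)+\eta_jg_{j-1}(t),\qquad h_{j+1}(t)=h_j(t)-t\,g_j(t).$$

The method chooses $\zeta_j,\eta_j\in\mathbb R$ to minimize $\|R_{j+1}^{GP}\|_F$. For any choice, $\deg h_j\le j$ and $h_j(0)=1$. Thus, for fixed $k$, the matrices $H_{j+1}=h_j(A)R_k$, $j=0,\dots,k$, satisfy

$$H_1=R_k,\qquad H_{k+1}=R_k^{GP},\qquad H_1,\dots,H_{k+1}\in\mathcal S_k(R_k). \tag{3.1}$$

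The bounds depend on the two methods only through (2.3) and (3.1).

## 4 Convergence analysis

Fix $k\ge1$ and suppose that $k$ steps have been completed without breakdown. Put

$$\bar H_j=[H_1,\dots,H_j],\qquad \bar R_j=[R_0,\dots,R_{j-1}],\qquad \bar F_k^T=[I_s,\dots,I_s]\in\mathbb R^{s\times ks}.$$

When $\bar H_{k+1}$, respectively $\bar R_{k+1}$, has full column rank, the factors used in [8] are

$$
\begin{aligned}
\bar M_k&=I_n-(\bar H_k-H_{k+1}\bar F_k^T)\,[I_{ks},\,0_{ks\times s}]\,\bar H_{k+1}^+,\\
\bar N_k&=I_n-(\bar R_k-R_k\bar F_k^T)\,[I_{ks},\,0_{ks\times s}]\,\bar R_{k+1}^+ .
\end{aligned}
$$

Both are instances of the matrix $M$ in the following lemma.

**Lemma 1** *Let $Y_0,\dots,Y_k\in\mathcal S_k(Y_0)$, and suppose that $\bar Y=[Y_0,\dots,Y_k]$ has full column rank. Put*

$$D=[Y_0-Y_k,\dots,Y_{k-1}-Y_k],\qquad M=I_n-[D,\,0_{n\times s}]\,\bar Y^+ .$$

*Then $MZ=Y_k$ for every $Z\in\mathcal S_k(Y_0)$.*

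*Proof* Since $\bar Y^+\bar Y=I$, we have

$$M\bar Y=\bar Y-[D,\,0_{n\times s}]=[Y_k,\dots,Y_k].$$

Hence $MY_0=Y_k$ and $MD=0$. Let $K=[AY_0,\dots,A^kY_0]$. By (2.1), $D=KC$ for a square matrix $C$ of order $ks$. The columns of $D$ are independent because those of $\bar Y$ are, so $C$ is invertible. Therefore $MK=MDC^{-1}=0$, and $M(Y_0+K\Omega)=Y_k$ for every $\Omega$. □

This gives the main theorem of [8] and its counterpart for Bl-BiCG.

**Theorem 1** ([8, Theorem 1]) *If $\bar H_{k+1}$ has full column rank, then for every $\mathcal P\in\mathbb P_{k,s}$,*

$$R_k^{GP}=\bar M_k\bigl(\mathcal P(A)\circ R_k\bigr),\qquad\text{and hence}\qquad \|R_k^{GP}\|_F\le\|\bar M_k\|_2\,\|\mathcal P(A)\circ R_k\|_F. \tag{4.1}$$

*Proof* By (3.1), Lemma 1 applies to $\bar Y=\bar H_{k+1}$, with $Y_0=R_k$, $Y_k=R_k^{GP}$ and $M=\bar M_k$. □

**Theorem 2** ([8, Theorem 2]) *If $\bar R_{k+1}$ has full column rank, then for every $\mathcal P\in\mathbb P_{k,s}$,*

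$$R_k=\bar N_k\bigl(\mathcal P(A)\circ R_0\bigr),\qquad\text{and hence}\qquad \|R_k\|_F\le\|\bar N_k\|_2\,\|\mathcal P(A)\circ R_0\|_F. \tag{4.2}$$

*Proof* By (2.3), Lemma 1 applies to $\bar Y=\bar R_{k+1}$, with $Y_0=R_0$, $Y_k=R_k$ and $M=\bar N_k$. □

Choosing for $\mathcal P$ the residual polynomial of block GMRES or of global GMRES gives the comparisons with those methods in [8, (4.9), (4.10), (4.12)].

### 4.1 Bounds in the positive real case

Put

$$\gamma=\lambda_{\min}\bigl(\tfrac12(A+A^T)\bigr),\qquad \nu_{\max}=\|A\|_2^2 .$$

By the Rayleigh principle, applied to each column, these are the minimum of $\operatorname{Re}\operatorname{tr}(V^*AV)$ and the maximum of $\|AV\|_F^2$ over $V\in\mathbb C^{n\times s}$ with $\|V\|_F=1$. They are therefore the constants of [8]. The matrix $A$ is *positive real* when $\gamma>0$.

**Theorem 3** (the bound of [8, Theorem 4]) *If $A$ is positive real and both $\bar H_{k+1}$ and $\bar R_{k+1}$ have full column rank, then*

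$$\|R_k^{GP}\|_F\le\|\bar M_k\|_2\,\|\bar N_k\|_2\Bigl(1-\frac{\gamma^2}{\nu_{\max}}\Bigr)^{k}\|R_0\|_F. \tag{4.3}$$

*Proof* Let $\omega=\gamma/\nu_{\max}$ and $T=I_n-\omega A$. For every unit vector $v\in\mathbb R^n$,

$$\|Tv\|_2^2=1-2\omega\,v^TAv+\omega^2\|Av\|_2^2\le1-2\omega\gamma+\omega^2\nu_{\max}=1-\frac{\gamma^2}{\nu_{\max}}.$$

With $\mathcal P(t)=(1-\omega t)^kI_s$, the identities in (4.1) and (4.2) give

$$R_k^{GP}=\bar M_k\,T^k\,\bar N_k\,T^kR_0 .$$

Taking norms proves (4.3). □

The two rank conditions are not repeated in the statement of [8, Theorem 4], but they are assumed there when $\bar M_k$ and $\bar N_k$ are defined.

That theorem also asserts convergence. This does not follow from (4.3) alone, because the factors depend on $k$. If the assumptions hold at every step with a nonzero residual, however, convergence holds in the form of finite termination. Positive realness is not needed for this.

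**Proposition 1** *Suppose that, as long as $R_k^{GP}\ne0$, the matrix $\bar R_{k+1}$ has full column rank and the next step can be carried out. Then $R_k^{GP}=0$ for some $k\le\lfloor n/s\rfloor$.*

*Proof* Otherwise, for $m=\lfloor n/s\rfloor$, the matrix $\bar R_{m+1}$ would have $(m+1)s>n$ independent columns in $\mathbb R^n$. □

*Remark 1* The rank condition in Proposition 1 holds automatically if Bl-BiCG does not break down while its residual is nonzero, which is a standing assumption of [8]. Indeed, $R_k^{GP}\neq0$ implies $R_k\ne0$, so $\tilde R_j^TR_j$ is then nonsingular for all $j\le k$. In the absence of breakdown, O'Leary's biorthogonality relation [6] states that $\tilde R_i^TR_j=0$ for $i<j$. Thus $[\tilde R_0,\dots,\tilde R_k]^T\bar R_{k+1}$ is block triangular with nonsingular diagonal blocks, and $\bar R_{k+1}$ has full column rank.

## 5 An example

Positive realness neither prevents breakdown nor controls the factors in (4.3). Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and take $s=1$,

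$$A=\begin{pmatrix}1&0&0\\1&1&0\\0&1&1\end{pmatrix},\qquad R_0=e_1,\qquad \tilde R_0=(1,\ \varepsilon-1,\ 0)^T .$$

The symmetric part of $A$ has eigenvalues $1$ and $1\pm1/\sqrt2$, so $A$ is positive real. We have $\tilde R_0^TR_0=1$ and $\tilde R_0^TAR_0=\varepsilon$. For $\varepsilon=0$, the equation $\varepsilon\alpha_0=1$ has no solution and the first step fails.

For $\varepsilon\ne0$, put $v=(1-\varepsilon,1,0)^T$, so that $Av=(1-\varepsilon,2-\varepsilon,1)^T$. Then

$$R_1=-\frac{v}{\varepsilon},\qquad R_1^{GP}=-\frac{v-\zeta_0Av}{\varepsilon},\qquad \zeta_0=\frac{v^TAv}{\|Av\|_2^2}>0 .$$

The matrix $[R_0,R_1,R_1^{GP}]$ is upper triangular with nonzero diagonal, so both rank conditions hold for $k=1$. As $\varepsilon\to0$, we have $\zeta_0\to\frac12$ and $v-\zeta_0Av\to(\frac12,0,-\frac12)^T$. Hence $\|R_1^{GP}\|_F\to\infty$ while $A$ and $R_0$ stay fixed. By (4.3), the product $\|\bar M_1\|_2\|\bar N_1\|_2$ is unbounded.

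The value $\varepsilon=1$ gives the usual choice $\tilde R_0=R_0$. In this case $R_1^{GP}=\frac12(e_3-e_2)\neq0$, but $\tilde R_1=e_1-A^Te_1=0$, so the process breaks down before the solution is reached. The absence of breakdown therefore cannot be dropped from the convergence assertion.

## 6 Conclusion

In exact arithmetic, and under the no-breakdown and rank assumptions of [8], the residual bounds for Bl-GPBiCG and Bl-BiCG are two cases of Lemma 1. The estimate for positive real matrices follows by using the polynomial $(1-\omega t)^k$ in both. If the assumptions persist while the residual is nonzero, the method terminates within $\lfloor n/s\rfloor$ steps. Without them it can fail, even for a positive real matrix.
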